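# Minimax-regret treatment rules under random assignment: ties and a threshold at fourteen treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When subjects are assigned independently and uniformly to two treatments, it is minimax-regret optimal to choose the treatment with the most successes net of failures (Stoye, J Econom 151:70–81, 2009). With more treatments this rule is known to fail. I ask whether the fault lies with the score or only with the way ties are broken. The answer depends on the number of treatments $K$. For $3\le K\le 14$ and all sufficiently large samples, a simple way of breaking ties makes the rule exactly optimal, and every optimal rule maximizes the score. For $K\ge 15$ and all sufficiently large samples, no way of breaking ties makes it optimal. I then show that, for every $K\ge3$, independent assignment eventually has strictly smaller minimax regret than a balanced design. The advantage is worth a bounded number of subjects, about 0.46 when $K=3$.

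## 1 Introduction

Manski (2004) proposed judging a treatment rule by its maximal regret. Exactly optimal rules are known for few sampling designs. For balanced designs, the empirical success rule is optimal with any number of treatments (Bahadur and Goodman 1952; Lehmann 1966). Less is known about *random assignment*, in which each subject independently receives a uniformly chosen treatment. Stoye (2009) solved this problem for two treatments. His rule scores each treatment by its successes minus its failures, chooses the higher score, and splits ties equally.

Masten (2023) found numerically that this rule is not optimal with three treatments. His computations also suggested that random assignment, which he calls an ex ante unknown allocation, is then better than a balanced design.

In this paper, I ask whether Stoye's rule can be repaired by changing only what it does at ties. In the first part, I show that in large samples it can be if and only if there are at most fourteen treatments. The repaired rule is exactly minimax-regret optimal at each sufficiently large sample size. In the second part, I prove Masten's ranking of the two designs for every $K\ge3$ in large samples, and I measure the difference in subjects. That ranking reverses if Stoye's rule is left unrepaired.

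The closest work is Chen and Guggenberger (2025). They also show by example that Stoye's rule need not be optimal under random assignment, and they solve a few very small cases, such as two subjects and three treatments. I am not aware of an earlier solution for an infinite set of sample sizes when $K\ge3$. Guggenberger and Huang (2025) approximate optimal rules numerically. Hirano and Porter (2009), Masten (2023), and Joo (2025) give first-order asymptotic results, which cannot separate the rules or the designs compared here. Hull (2026) and Sudijono et al. (2026) compare independent and complete randomization beyond first order, but for estimating an average treatment effect.

I verify optimality through a least favorable prior, as Schlag (2006) and Stoye (2009) do, and my prior is the $K$-treatment version of Stoye's. The comparison of designs uses the notion of deficiency of Hodges and Lehmann (1970).

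## 2 Optimal rules under random assignment

Section 2.1 sets up the problem. Section 2.2 finds nature's best choice of the gaps between treatments. Section 2.3 studies her choice of their common level, which is where ties matter. Section 2.4 gives the main result. Proofs are in appendix A.

### 2.1 Setup

There are $K\ge3$ treatments and $N$ subjects. In all limits $K$ is fixed and $N\to\infty$. Outcomes $Y_i$ are binary, and the state $\mu\in[0,1]^K$ lists the success probabilities. Let $s_k$ and $f_k$ count the successes and failures on treatment $k$. Define

$$N_k=s_k+f_k,\qquad S_k=s_k-f_k,\qquad \bar Y=N^{-1}\textstyle\sum_k s_k .$$

A rule $\delta$ maps the data to a probability vector over treatments. Its regret is

$$R(\delta,\mu)=\max_k\mu_k-\textstyle\sum_k\mu_k\,\mathbb E\delta_k .$$

Let $V_N=\min_\delta\max_\mu R(\delta,\mu)$ under random assignment. Optimal rules extend to outcomes in $[0,1]$, with the same value, by replacing each $Y_i$ with a Bernoulli($Y_i$) draw (Schlag 2006).

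Call $\delta$ a *score rule* if $\delta_k=0$ whenever $S_k<\max_jS_j$. A score rule may use the data in any way to break ties. Two examples are central.

- **Stoye's rule** $\delta^S$ splits every tie equally.
- **The repaired rule** $\delta^\alpha$, for $\alpha\in[0,1]$, differs from $\delta^S$ only when exactly two treatments share the top score and their sample sizes differ. It then chooses the one with fewer subjects with probability $\min\{1,\bar Y+\alpha\}$.

Let $\varepsilon=\sqrt{K/N}$ and label the treatments so that treatment 1 is best. Every state can be written uniquely as

$$2\mu_k-1=x+\varepsilon h_k,\qquad h_1+\frac{h_2+\dots+h_K}{K-1}=0. \tag{1}$$

I call $x\in[-1,1]$ the *baseline* and $g_j=h_1-h_j$ the *gaps*. Scaled regret is $F(\delta;x,h)=2R(\delta,\mu)/\varepsilon$.

### 2.2 The worst case in the limit experiment

Let $Z_1,\dots,Z_K$ be independent standard normals, with density $\phi$ and distribution function $\Phi$. Let $\pi_k(h)$ be the probability that $h_k+Z_k$ is the largest of the $h_j+Z_j$. Limiting scaled regret is $r(h)=\sum_jg_j\pi_j(h)$. Define

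$$Q(y)=\mathbb P\big(\max_{j\ge2}Z_j-Z_1>y\big),\qquad p=-Q'.$$

**Lemma 1** *The function $yQ(y)$ has a unique maximizer $d>0$. As a function of the gaps, $r$ is uniquely maximized at $h^*=(d/2,-d/2,\dots,-d/2)$, and its Hessian there is negative definite. The maximum is $r^*=dQ(d)=d^2p(d)$.*

This configuration already appears in Somerville (1954). I include a proof because I need both the uniqueness and the Hessian.

Let $\nu$ be the distribution with density proportional to $e^{-w^2}\Phi(w+d/2)^{K-2}$. It is the law of the common value of two leading observations, one of them from treatment 1, given that they tie. Define

$$\tau=\mathbb E_\nu w,\qquad \omega=\mathbb E_\nu w^2,\qquad \alpha_K=\frac{\sqrt\pi}{3}\,\tau .$$

**Proposition 1** *The constants $\alpha_K$ are positive and nondecreasing in $K$, and $\alpha_{14}<1/2<\alpha_{15}$. If $\alpha_K<1/2$, then $d<\sqrt\pi$.*

Numerically, $\alpha_3\approx0.126$, $\alpha_{14}\approx0.4986$, and $\alpha_{15}\approx0.512$.

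### 2.3 The baseline and the value of ties

The limit $r(h)$ does not depend on the baseline, so nature's choice of $x$ is decided by the next term. Define

$$\Gamma(x)=\frac{\sqrt\pi}{d}\operatorname{erf}\Big(\frac{dx}{2\sqrt{1-x^2}}\Big),\qquad q_\alpha(x)=\frac{r^*}{2\sqrt\pi}\Big[2\alpha_Kx-\min\{1,x+2\alpha\}\,\Gamma(x)\Big],$$

with $\Gamma(\pm1)=\pm\sqrt\pi/d$.

**Proposition 2** *Consider states with $h_N\to h^*$ and $x_N\to x\in[-1,1]$, and let $\alpha(N)\to\alpha$. Then*

$$F(\delta^S;x_N,h_N)=r(h_N)+\varepsilon r^*\tau x/3+o(\varepsilon),$$

$$F(\delta^{\alpha(N)};x_N,h_N)=r(h_N)+\varepsilon q_\alpha(x)+o(\varepsilon).$$

The two terms of $q_\alpha$ explain the threshold. At a high baseline the scores are skewed to the right, which helps the best of the $K-1$ inferior treatments. But at a high baseline, the tied treatment with fewer subjects is also more likely to be the good one. Ties have probability of order $\varepsilon$, so the two effects have the same order. Near $x=0$ they cancel if the smaller sample is chosen with probability $1/2+\alpha_K$. This is feasible only when $\alpha_K\le1/2$.

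### 2.4 Exact optimality of score rules

For $\Delta\in[0,1]$, define the *symmetric state*

$$\mu(\Delta)=\Big(\frac{1+\Delta}2,\frac{1-\Delta}2,\dots,\frac{1-\Delta}2\Big).$$

Let $\Delta_N$ maximize the polynomial $R(\delta^S,\mu(\Delta))$.

**Theorem 1** *For each $K\ge3$ there is an $N_0$ such that the following hold for all $N\ge N_0$.*

1. *If $K\le14$, the equation*

$$\frac{\partial}{\partial t}R\big(\delta^\alpha,\mu(\Delta_N)+t(1,\dots,1)\big)\Big|_{t=0}=0 \tag{2}$$

*has a solution $\alpha(N)$, with $\alpha(N)\to\alpha_K$, for which $\delta^{\alpha(N)}$ is minimax-regret optimal. The uniform prior on the $K$ relabelings of $\mu(\Delta_N)$ is least favorable, and $V_N=R(\delta^S,\mu(\Delta_N))$. Every minimax-regret rule is a score rule.*

2. *If $K\ge15$, no score rule is minimax-regret optimal.*

### 2.5 Discussion

For $K\le14$, theorem 1 reduces the game against nature to one scalar maximization and one scalar equation.

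It also shows that a counterintuitive feature of the two-treatment solution persists. In Manski's example, reported by Stoye (2009), a treatment with 550 successes in 1000 trials is preferred to one with 99 successes in 100. With up to fourteen treatments and $N$ large, every minimax-regret rule rejects the second treatment given such data.

The proof gives no explicit $N_0$, and it does not identify the optimal rule when $K\ge15$. Locating the threshold between 14 and 15 uses six numerically evaluated one-dimensional integrals. The rest of the argument is analytic.

## 3 Comparison of sampling designs

Let $V_N^B$ be the minimax regret of the balanced design, where $K$ divides $N$ and each $N_k=N/K$. It is attained by choosing the largest $s_k$ and splitting ties equally (Lehmann 1966; Masten 2023, appendix B). With two treatments, $V_N^B=V_N$ (Stoye 2009).

### 3.1 Minimax regret to second order

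Define

$$e_R=\frac{\omega-2}{12}+\frac{d^2}{16}+\frac{1+d^2/2-d\tau}{4K},\qquad e_B=\frac{d^2}8-\frac{\omega+1}6-\frac{\tau^2}9 .$$

**Proposition 3** *For every $K\ge3$, up to terms that are $o(\varepsilon^2)$,*

$$1-\frac{\varepsilon^2}2e_R\ \le\ \frac{2V_N}{\varepsilon r^*}\ \le\ 1-\frac{\varepsilon^2}2\Big(e_R-\frac{\tau^2}9\Big),\qquad \frac{2V_N^B}{\varepsilon r^*}=1-\frac{\varepsilon^2}2e_B .$$

The upper bound comes from the *tilted rule*, which chooses the treatment maximizing

$$S_k-\gamma\varepsilon N_k+U_k,\qquad \gamma=\tau/3+\eta\,(2Y_1-1). \tag{3}$$

Here the $U_k$ are independent uniforms on $[-1/2,1/2]$ and $\eta>0$ is small. The constant $\tau/3$ cancels the effect of skewness. The term involving the first subject's outcome makes baselines far from zero unattractive to nature.

### 3.2 The value of random assignment

Minimax regret is asymptotically proportional to $N^{-1/2}$. Hence

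$$D(N)=N\big[(V_N^B/V_N)^2-1\big]$$

expresses the advantage of random assignment as a number of subjects. Define

$$D_K^0=\frac{K(\omega-d^2/4)+1+d^2/2-d\tau}{4},\qquad D_K=D_K^0+\frac{K\tau^2}{9}.$$

**Theorem 2** *For every $K\ge3$,*

$$0<D_K^0\le\liminf D(N)\le\limsup D(N)\le D_K .$$

*In particular, $V_N<V_N^B$ for all large multiples $N$ of $K$. If $K\le14$, then $D(N)\to D_K$.*

For example, $D_3\approx0.46$ and $D_{14}\approx2.5$. Splitting ties equally costs much more than this.

**Corollary 1** *For every $K\ge3$,*

$$\max_\mu R(\delta^S,\mu)=V_N\big(1+\varepsilon\tau/3+o(\varepsilon)\big).$$

*Thus Stoye's rule wastes asymptotically $(2\tau/3)\sqrt{KN}$ subjects. For large $N$, random assignment with Stoye's rule is worse than the balanced design.*

### 3.3 Discussion

In a balanced design all score differences are even. Under random assignment with $K\ge3$ they take every integer value, so ties are half as frequent. This accounts for $K/4$ of $D_K$, and without it $D_3$ would be negative. With two treatments, $S_1-S_2$ has the parity of $N$ under both designs, so this gain is absent.

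As a check on the expansions, table 1 compares the maximal regret of Stoye's rule computed by Masten (2023, table 5) with the approximation

$$\tfrac12\varepsilon r^*\big(1+\varepsilon\tau x/3-\varepsilon^2e_R/2\big)$$

at the highest feasible baseline, $x=1-\varepsilon d/2$. For $K=3$ the constants are $d\approx1.165$, $r^*\approx0.3725$, $\tau\approx0.213$, and $e_R\approx0.076$. No proof relies on this comparison.

**Table 1** Maximal regret of Stoye's rule, $K=3$

| $N$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| Masten (2023) | 0.1630 | 0.1335 | 0.1158 | 0.1037 |
| Approximation | 0.1616 | 0.1331 | 0.1156 | 0.1036 |

I do not know whether $V_N<V_N^B$ at every multiple $N$ of $K$, or whether $D(N)$ converges when $K\ge15$.

## A Proofs

Let $\lambda=\phi/\Phi$. It is decreasing, and $1+\lambda'(z)=\operatorname{Var}(Z_1\mid Z_1<z)>0$. Hence $z+\lambda(z)$ is increasing and $\lambda$ is log-concave. I also use the fact that marginals of log-concave functions are log-concave (Prékopa 1973). The letters $c$ and $C$ denote positive constants. Lemmas S2 and S3 are in appendix B.

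**Proof of lemma 1** The functions $p$ and $Q$ are log-concave, so $\log(yQ(y))$ has second derivative at most $-1/y^2$. This gives a unique $d$, the equation $Q(d)=dp(d)$, and a negative second derivative of $r$ along the line of equal gaps.

Put $\lambda_l=\lambda(z+g_l)$ and $H=\prod_l\Phi(z+g_l)$, with $g_1=0$. Then $\pi_j=\int H\lambda_j\,dz$, and differentiation gives

$$\frac{\partial r}{\partial g_j}=\pi_j(1-\mathbb E_jB_j),\qquad B_j=\sum_l(g_j-g_l)\lambda_l,$$

where $\mathbb E_j$ integrates against the density $H\lambda_j/\pi_j$. Suppose $g_j$ is the largest gap. Then $B_j$ and $\lambda_j/\lambda_i$ are both nonincreasing in $z$, so

$$\mathbb E_jB_j\ge\mathbb E_iB_j=\mathbb E_iB_i+(g_j-g_i)\,\mathbb E_i\textstyle\sum_l\lambda_l . \tag{4}$$

Therefore every interior critical point has $g_2=\dots=g_K$.

The function $r$ extends continuously to $[0,\infty]^{K-1}$, where an infinite gap deletes a treatment. Since $Q$ increases strictly with $K$, induction on $K$ shows that $r<r^*$ when some gap is infinite. If $g_j=0$, then $\partial r/\partial g_j>0$. So the maximizer is interior and equals $h^*$.

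By symmetry, the Hessian at $h^*$ has a single eigenvalue on the directions orthogonal to the line of equal gaps. Applying (4) with $g_2=d+t$ and $g_3=d-t$, and letting $t\downarrow0$, shows that it is negative. □

**Proof of proposition 1** Let $G(y)=\int e^{-(z-y/2)^2}\Phi(z)^{K-2}dz$ and $T=G'/G$. Then

$$p(y)=(K-1)e^{-y^2/4}G(y)/(2\pi),\qquad \tau=T(d),$$

and $T$ is nonincreasing by log-concavity. Integration by parts gives

$$2\tau=(K-2)\,\mathbb E_\nu\lambda(w+d/2)>0. \tag{5}$$

The equation $Q(d)=dp(d)$ reads

$$d=\int_0^\infty e^{-dt/2-t^2/4}\,\frac{G(d+t)}{G(d)}\,dt . \tag{6}$$

*The bound on $d$.* Let $b=d/2-\tau$. By (6), $d\le\int_0^\infty e^{-bt-t^2/4}dt$. For $b\ge0$ this integral is at most $2/(b+\sqrt{b^2+4/\pi})$ (Abramowitz and Stegun 1964, 7.1.13). Rearranging,

$$b\ge0\quad\Rightarrow\quad bd+d^2/\pi\le1. \tag{7}$$

If $\alpha_K<1/2$, then $\tau<3/(2\sqrt\pi)<\sqrt\pi/2$. So $d\ge\sqrt\pi$ would give $b>0$ and contradict (7).

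*Monotonicity.* Let tildes refer to some $\tilde K>K$. The normal kernel has monotone likelihood ratio, so $\tilde p/p$ is strictly increasing. Hence $\tilde Q/\tilde p>Q/p$ and $\tilde d>d$.

Put $a=(\tilde d-d)/2$. Since $\lambda$ is log-concave, $\Phi(z+a)^{\tilde K-2}/\Phi(z)^{K-2}$ is quasi-concave in $z$. Convolution with a normal density does not increase the number of sign changes, and it keeps their order when the number is unchanged (Karlin 1968, chapter 5). Apply this to the numerator minus an arbitrary multiple of the denominator. It follows that $\tilde G(\tilde d+t)/G(d+t)$ is quasi-concave in $t$.

If $\tilde\tau<\tau$, this ratio has a negative derivative at zero, so for $t>0$ it does not exceed its value at zero. Then (6) gives $\tilde d<d$, a contradiction.

*The threshold.* The trapezoidal rule with nodes $z\in\frac14\mathbb Z$ gives the following values.

| $K$ | $y$ | $Q(y)$ | $yp(y)$ | $T(y)$ |
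|---|---|---|---|---|
| 14 | 1.545 | 0.5394 | 0.5370 | 0.8448 |
| 15 | 1.600 | 0.5327 | 0.5584 | 0.8577 |

The integrands are $\phi(z-y)\Phi(z)^{K-1}$, $\phi(z-y)\phi(z)\Phi(z)^{K-2}$, and $z-y/2$ times the latter. Shifting the argument of $\phi$ or $\Phi$ by $iv$ multiplies its modulus by at most $e^{v^2/2}$. So each integrand has absolute integral at most $M=e^{K/2}$ on horizontal lines with $|\operatorname{Im}z|\le1$. The quadrature error in each integral is then at most $2M/(e^{8\pi}-1)<10^{-7}$ (Trefethen and Weideman 2014, theorem 5.1).

Thus $d>1.545$ and $\tau<0.845$ when $K=14$, while $d<1.6$ and $\tau>0.857$ when $K=15$. The critical value is $3/(2\sqrt\pi)=0.8462\ldots$ □

The next lemma confines attention to states near $h^*$.

**Lemma S1** *Consider score rules or the tilted rule under random assignment, or the empirical success rule under the balanced design. If $\liminf F\ge r^*$ along a sequence of states, then $h_N\to h^*$. Under the balanced design, also $x_N\to0$.*

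**Proof** Pass to a subsequence on which $\mu_1$ converges and each gap converges in $[0,\infty]$. The difference between the scores of treatments 1 and $j$, multiplied by $\varepsilon$, has bounded mean squared deviation from $g_j$. So $j$ is chosen with probability $O(g_j^{-2})$, and treatments with divergent gaps contribute nothing to the limit of $F$.

The central limit theorem applies to the remaining score differences. Under random assignment it shows that $F$ converges to $r$ at the limiting gaps. Under the balanced design the limit is $\sigma$ times $r$ at the gaps divided by $\sigma$, where $\sigma^2=\lim4\mu_1(1-\mu_1)$. That limit is zero if $\sigma=0$. Lemma 1, including the case of infinite gaps in its proof, completes the argument. □

The remaining proofs share a calculation. By lemma S2, a polynomial $P(t)$ in the expansion of the moment generating function of the scores contributes $-\frac12r^*\langle P\rangle$ to $F$ at $h^*$, where

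$$\langle P\rangle=\frac{2\,P(\partial)\pi_1(h^*)}{d\,p(d)} .$$

With $\mathrm{He}_m$ denoting the Hermite polynomials, differentiation under the integral gives

$$\partial_1^m\pi_1=p(d)\,\mathbb E_\nu\mathrm{He}_{m-1}(w-d/2),\qquad \sum_{j\ge2}\partial_j^m\pi_1=-p(d)\,\mathbb E_\nu\mathrm{He}_{m-1}(w+d/2).$$

Let $A(t)=\sum_k(h_kt_k+t_k^2/2)$. The normal law with cumulant generating function $uA$ has mean $uh$ and variance $u$. Hence $A^2(\partial)\pi_1(h^*)$ is the second derivative of $1-Q(d\sqrt u)$ at $u=1$. Also $p'(d)/p(d)=\tau-d/2$. These facts yield

$$\begin{aligned}
\langle\textstyle\sum t_k^2\rangle&=-2,&\langle\textstyle\sum h_kt_k^2\rangle&=2\tau,\\
\langle\textstyle\sum t_k^3\rangle&=-4\tau,&\langle\textstyle\sum h_kt_k^3\rangle&=2\omega+d^2/2-2,\\
\langle\textstyle\sum t_k^4\rangle&=6-6\omega-d^2/2,&\langle A^2\rangle&=(d\tau-d^2/2-1)/2 .
\end{aligned}\tag{8}$$

Under random assignment, let $\xi_k=\varepsilon(S_k-\gamma\varepsilon N_k+U_k)$ with $\gamma$ constant. For $\gamma=0$, choosing the largest $\xi_k$ is Stoye's rule. Each subject contributes to $\mathbb Ee^{t'\xi}$ the factor

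$$\chi_\gamma(t)=K^{-1}\textstyle\sum_ke^{-\gamma\varepsilon^2t_k}\big[\cosh\varepsilon t_k+(x+\varepsilon h_k)\sinh\varepsilon t_k\big].$$

Since $N=K/\varepsilon^2$, on the hyperplane $\sum t_k=0$ we get

$$\log\mathbb Ee^{t'\xi}=A+\varepsilon xL_\gamma+\varepsilon^2M_\gamma+O(\varepsilon^3),$$

where

$$L_\gamma=\sum_k\Big(\frac{t_k^3}6-\gamma t_k^2\Big),\qquad M_\gamma=\sum_k\Big(\frac{h_kt_k^3}6+\frac{t_k^4}{24}-\gamma h_kt_k^2-\frac{\gamma t_k^3}2+\frac{\gamma^2t_k^2}2+\frac{t_k^2}{24}\Big)-\frac{A^2}{2K}.$$

The term $t_k^2/24$ comes from $U_k$. By (8),

$$\langle L_\gamma\rangle=2(\gamma-\tau/3),\qquad\langle M_\gamma\rangle=e_R-\gamma^2. \tag{9}$$

In particular, whenever $h_N\to h^*$,

$$F(\delta^S;0,h_N)=r(h_N)-\varepsilon^2r^*e_R/2+o(\varepsilon^2). \tag{10}$$

**Proof of proposition 2** The first claim follows from lemma S2 and (9) with $\gamma=0$.

For the second, ties between two inferior treatments change $F$ by $o(\varepsilon)$, because they have probability $O(\varepsilon)$ and the two gaps have the same limit. Let $E_j$ be the event that exactly treatments 1 and $j$ share the top score. By lemma S2, $\sum_j\mathbb P(E_j)=\varepsilon p(d)+o(\varepsilon)$. I claim that

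$$\mathbb E\big[\operatorname{sign}(N_j-N_1)\mid E_j\big]\to d\,\Gamma(x)/\sqrt\pi . \tag{11}$$

Suppose $|x|<1$. By lemma S3, the limit can be computed in the normal approximation. There, differences across treatments of $(\varepsilon S_k,\varepsilon N_k)$ are distributed as those of

$$\big(h_k+Z_k,\ xZ_k+\sqrt{1-x^2}\,Z_k'\big),$$

with the $Z_k'$ further independent standard normals. Given $E_j$, the variable $\varepsilon(N_j-N_1)$ is therefore $\mathcal N(xd,2(1-x^2))$. This gives (11).

Suppose $x=1$. On $E_j$, the inequality $N_1\ge N_j$ is equivalent to $f_1\ge f_j$. The difference $f_j-f_1$ has a positive mean of order $\sqrt N$ and variance $o(N)$, so $\mathbb P(f_1\ge f_j)\to0$. Given all the failure counts, the successes are multinomial with cell probabilities tending to $1/K$. They number at least $N/2$, except with exponentially small probability. The conditional probability that $S_1=S_j$ is then $O(\varepsilon)$. Hence $\mathbb P(E_j,N_1\ge N_j)=o(\varepsilon)$, which gives (11). For $x=-1$, exchange successes and failures.

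Finally, deviations of $\bar Y$ from $(1+x)/2$ of any fixed size are exponentially unlikely. So the repair raises the probability of choosing treatment 1 by

$$\tfrac12\,\varepsilon p(d)\,\min\{1,x+2\alpha\}\,d\,\Gamma(x)/\sqrt\pi+o(\varepsilon).$$

Multiply by $d$ and use $r^*=d^2p(d)$. □

**Proof of theorem 1** Consider a prior under which one uniformly chosen treatment has mean $\mu_H$ and the others have mean $\mu_L<\mu_H$. The posterior probability that $k$ is the good treatment is proportional to

$$\Big(\frac{\mu_H}{\mu_L}\Big)^{S_k}\Big(\frac{\mu_H(1-\mu_H)}{\mu_L(1-\mu_L)}\Big)^{f_k}. \tag{12}$$

If $\mu_H+\mu_L=1$, the second factor equals one. The Bayes rules are then exactly the score rules, and all permutation invariant score rules have the same regret at such a state.

*Part 1.* Let $(0,h_N^\circ)$ be the coordinates of $\mu(\Delta_N)$. Lemma S1 and (10) give $h_N^\circ\to h^*$. I show in three steps that this state maximizes the regret of $\delta^{\alpha(N)}$.

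*Step 1: a local maximum.* Since $\alpha_K<1/2$, the event $\bar Y+\alpha>1$ is exponentially unlikely for $(x,h,\alpha)$ near $(0,h^*,\alpha_K)$. Lemma S3 therefore gives

$$F(\delta^\alpha;x,h)=r(h)+\varepsilon a_1(x,h,\alpha)+O(\varepsilon^2).$$

This expansion is uniform and may be differentiated twice in $(x,h)$. The smooth function $a_1$ may depend on $N$ modulo $K$, so treat each residue separately. Proposition 2 shows that $a_1(x,h^*,\alpha)=q_\alpha(x)$. Since $\Gamma(x)=x+O(x^3)$,

$$q_\alpha'(0)=r^*(\alpha_K-\alpha)/\sqrt\pi,\qquad q_\alpha''(0)=-r^*/\sqrt\pi .$$

The left side of (2) is continuous in $\alpha$. For large $N$ it has opposite signs at any two fixed nearby points on either side of $\alpha_K$. So (2) has a solution $\alpha(N)\to\alpha_K$.

For this choice, the whole gradient of $F$ vanishes at $(0,h_N^\circ)$. The derivative in $x$ vanishes by (2). The derivative along equal gaps vanishes by the definition of $\Delta_N$. The remaining derivatives vanish by symmetry among treatments $2,\dots,K$.

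On a small fixed ball $\mathcal B$ around $(0,h^*)$, lemma 1 and the expansion give

$$F_{hh}\preceq-cI,\qquad F_{xx}\le-c\varepsilon,\qquad F_{xh}=O(\varepsilon).$$

The Hessian is thus negative definite on $\mathcal B$ for large $N$. Hence $(0,h_N^\circ)$ maximizes $F$ on $\mathcal B$.

*Step 2: $q_{\alpha_K}(x)<0$ for $x\ne0$.* For $0\le x<1$,

$$x\le\Gamma(x)\le x/\sqrt{1-x^2}. \tag{13}$$

The upper bound follows from $\operatorname{erf}(t)\le2t/\sqrt\pi$. For the lower bound, write $\Gamma'(x)=(1+v)^{3/2}e^{-d^2v/4}$ with $v=x^2/(1-x^2)$. Its logarithm is concave in $v$ and zero at $v=0$. So $\Gamma(x)-x$ attains its minimum on $[0,1]$ at an endpoint. It equals zero at $x=0$ and is positive at $x=1$, because $d<\sqrt\pi$.

For $x>0$ we have $\min\{1,x+2\alpha_K\}>2\alpha_K$, so the lower bound gives $q_{\alpha_K}(x)<0$. For $x=-u<0$, the bracket defining $q_{\alpha_K}$ equals

$$(2\alpha_K-u)\Gamma(u)-2\alpha_Ku .$$

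This is negative if $u\ge2\alpha_K$. Otherwise $2\alpha_K-u\le2\alpha_K(1-u)<2\alpha_K\sqrt{1-u^2}$, and the upper bound in (13) shows that it is negative.

*Step 3: a global maximum.* Suppose that, for infinitely many $N$, a maximizer $(x_N,h_N)$ of $F(\delta^{\alpha(N)};\cdot)$ lies outside $\mathcal B$. Its value is at least $F(\delta^S;0,h^*)=r^*+O(\varepsilon^2)$. Lemma S1 gives $h_N\to h^*$, so along a subsequence $x_N\to x\ne0$. By proposition 2 the value is at most $r^*+\varepsilon q_{\alpha_K}(x)+o(\varepsilon)$. This contradicts step 2.

Thus the maximal regret of $\delta^{\alpha(N)}$ equals its Bayes risk under a prior for which it is Bayes. The rule is minimax and the prior is least favorable. Any other minimax rule must be Bayes for the same prior. Every sample has positive probability under that prior, so such a rule is a score rule.

*Part 2.* Now $2\alpha_K>1$, so $q_1(x)>0$ for some small fixed $x>0$. Take the uniform prior on the relabelings of $(x,h^*)$. Here $\mu_H+\mu_L>1$, so by (12) the best score rule breaks ties toward the smallest sample. It agrees with $\delta^1$ except at ties of three or more treatments, which have probability $o(\varepsilon)$.

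Every score rule therefore has maximal scaled regret at least $r^*+\varepsilon q_1(x)+o(\varepsilon)$. Proposition 3 gives $2V_N/\varepsilon=r^*+O(\varepsilon^2)$, which is smaller for large $N$. □

**Proof of proposition 3** This proof uses (12) but not theorem 1. Stoye's rule is Bayes for the uniform prior on the relabelings of $(0,h^*)$, so (10) gives the lower bound on $V_N$.

*The upper bound.* Consider the tilted rule (3). Let $\gamma_\pm=\tau/3\pm\eta$, and let $\rho_\pm$ be the probabilities that $Y_1=1$ and $Y_1=0$. Then $\rho_+-\rho_-=x+\varepsilon\sum_kh_k/K$. Apart from the factor due to $U$,

$$\mathbb Ee^{t'\xi}=\textstyle\sum_\pm\psi_\pm\,\chi_{\gamma_\pm}^{N-1},$$

where $\psi_\pm$ is the first subject's contribution on the event that $\gamma=\gamma_\pm$.

On $\sum t_k=0$, Taylor expansion gives $\psi_\pm=\rho_\pm+O(\varepsilon^2)$. It also shows that $\psi_++\psi_-$ and $\chi_{\gamma_\pm}$ all equal $1+\varepsilon^2A/K+O(\varepsilon^3)$. So the two differences $\psi_\pm-\rho_\pm\chi_{\gamma_\pm}$ are $O(\varepsilon^2)$, and their sum is $O(\varepsilon^3)$. The two powers $\chi_{\gamma_\pm}^{N-1}$ differ by $O(\varepsilon)$. Hence the display equals $\sum_\pm\rho_\pm\chi_{\gamma_\pm}^N+O(\varepsilon^3)$.

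Lemma S2 and (9) now give

$$F=r(h)+\varepsilon x\,a(x,h)+\varepsilon^2a_2(x,h)+o(\varepsilon^2),$$

uniformly in $x$ and in $h$ near $h^*$. The functions $a$ and $a_2$ are polynomial in $x$ and smooth in $h$, with

$$a(x,h^*)=-\eta r^*x,\qquad a_2(0,h^*)=-\tfrac12r^*(e_R-\tau^2/9-\eta^2).$$

Maximizers have $h\to h^*$ by lemma S1. At them, lemma 1 gives

$$F\le r^*-c|h-h^*|^2+C\varepsilon|x||h-h^*|-\eta r^*\varepsilon x^2+\varepsilon^2\big(a_2(0,h^*)+C|x|+o(1)\big).$$

The two terms involving $h-h^*$ sum to at most $C\varepsilon^2|x|$. Moreover, $-\eta r^*\varepsilon x^2+C\varepsilon^2|x|\le O(\varepsilon^3)$. Thus $F\le r^*+\varepsilon^2a_2(0,h^*)+o(\varepsilon^2)$. Let $N\to\infty$ and then $\eta\to0$.

*The balanced design.* The optimal rule chooses the largest $\xi_k=2\varepsilon(s_k+U_k)$. On $\sum t_k=0$,

$$\log\mathbb Ee^{t'\xi}=\varepsilon^{-2}\sum_k\log\big[\cosh\varepsilon t_k+(x+\varepsilon h_k)\sinh\varepsilon t_k\big]+\varepsilon^2\sum_k\frac{t_k^2}6+O(\varepsilon^4).$$

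The term of order $\varepsilon$ has a factor $x$. With $\sigma^2=1-x^2$, lemma S2 gives

$$F=\sigma r(h/\sigma)+O(\varepsilon|x|+\varepsilon^2).$$

Maximizers tend to $(0,h^*)$ by lemma S1. Comparing their value with the value at $(0,h^*)$ gives $(1-\sigma)r^*\le C(\varepsilon|x|+\varepsilon^2)$. So $x=\varepsilon y$ with $y$ bounded. At such states the cumulant generating function is

$$A+\varepsilon^2\sum_k\Big(-\frac{(y+h_k)^2t_k^2}2-\frac{(y+h_k)t_k^3}3-\frac{t_k^4}{12}+\frac{t_k^2}6\Big)+O(\varepsilon^3).$$

By (8), the functional $\langle\cdot\rangle$ maps the sum to $e_B+(y-\tau/3)^2$. Hence

$$F=r(h)-\tfrac12\varepsilon^2r^*\big[e_B+(y-\tau/3)^2\big]+o(\varepsilon^2).$$

Up to the remainder, this is maximized by $h=h^*$ and $y=\tau/3$. □

**Proof of theorem 2** Since $K(e_R-e_B)=D_K$, proposition 3 gives the bounds on $D(N)$. For $K\le14$, theorem 1 and (10) show that the lower bound on $V_N$ is attained to second order, so $D(N)\to D_K$.

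It remains to prove $D_K^0>0$. Put $v=\omega-\tau^2$, $b=d/2-\tau$, $m=d/2+\tau$, and $u=bm$. Then

$$4D_K^0=Kv-(K-1)u+1+b^2 .$$

This is positive if $b\le0$, so assume $b>0$. Write $z=w+d/2$. The Cramér–Rao inequality for the location family generated by $\nu$ gives

$$1/v\le2+(K-2)\,\mathbb E_\nu\big[\lambda(z)(z+\lambda(z))\big].$$

The two factors inside the expectation are monotone in opposite directions, so their covariance is nonpositive. By (5),

$$1/v\le J+4\tau^2/(K-2),\qquad J=2+2\tau m=2+m^2-u .$$

Since $J\ge2+4\tau^2$, we have $J^2\ge32\tau^2$, and therefore $v\ge1/J-1/(8(K-2))$. If $J\le1/u$, then $(K-1)(v-u)\ge-1/4$ and the result follows.

To see that $J\le1/u$, substitute $d=b+m$ in (7):

$$m^2\le\pi-(\pi+2)u-(\pi+1)b^2 .$$

In particular $b^2=u^2/m^2\ge u^2/\pi$. Hence $J\le2+\pi-6.14u-1.3u^2$. Using $u^2\ge0.75u-0.141$,

$$1/u+6.14u+1.3u^2\ge1/u+7.115u-0.184\ge2\sqrt{7.115}-0.184>2+\pi .$$

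Thus $J<1/u$. □

**Proof of corollary 1** By lemma S1 and proposition 2, the maximal scaled regret of $\delta^S$ is at most $r^*(1+\varepsilon\tau/3)+o(\varepsilon)$. The state with $h=h^*$ and $x=1-\varepsilon d/2$ attains this. By proposition 3, both $2V_N/\varepsilon$ and $2V_N^B/\varepsilon$ equal $r^*+O(\varepsilon^2)$. □

## B Two lattice expansions

Both lemmas use standard techniques. I give proofs because I need the first to hold up to the boundary of the state space, and the second to hold with derivatives. The notation $\tilde O$ suppresses powers of $\log(1/\varepsilon)$.

**Lemma S2** *Consider either of the following cases.*

*(a) Random assignment, with $\sigma=1$ and $\xi_k=\varepsilon(S_k-\gamma\varepsilon N_k+U_k)$, where $\gamma$ is a constant or a fixed function of $Y_1$.*

*(b) The balanced design, with $|x|\le1/2$, $\sigma^2=1-x^2$, and $\xi_k=2\varepsilon(s_k+U_k)$.*

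*On $\sum t_k=0$, define polynomials $P_1$ and $P_2$ by the Taylor expansion*

$$\mathbb Ee^{t'\xi}=e^{\sum_k(h_kt_k+\sigma^2t_k^2/2)}\big[1+\varepsilon P_1(t)+\varepsilon^2P_2(t)+O(\varepsilon^3)\big].$$

*Then, uniformly over states with $h$ near $h^*$,*

$$\mathbb P(\xi_k\text{ is largest})=\big[1+\varepsilon P_1(\partial)+\varepsilon^2P_2(\partial)\big]\pi_k(h/\sigma)+\tilde O(\varepsilon^3).$$

*Here $\partial$ differentiates $\pi_k(h/\sigma)$ in $h\in\mathbb R^K$ and does not act on the coefficients of $P_1$ and $P_2$.*

*Under random assignment, a tie at the top has probability $O(\varepsilon)$, and a tie among three scores has probability $\tilde O(\varepsilon^2)$. As $h\to h^*$, exactly treatments 1 and $j$ share the top score with probability $\varepsilon p(d)/(K-1)+o(\varepsilon)$.*

**Proof** Take case (a) with $\gamma$ constant. The argument uses only that $h$ is bounded and that $\max h-\min h\ge c$, so we may take $k=1$. Let $\Lambda=\varepsilon^{-1}\log(1/\varepsilon)$ and $\ell=\varepsilon\log(1/\varepsilon)$.

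By Hoeffding's inequality, we may restrict each $(\xi_1-\xi_j)/\varepsilon$ to $[0,\Lambda]$, with an error smaller than any power of $\varepsilon$. Fourier inversion expresses the resulting probability as an integral over $t_2,\dots,t_K$, with $t_1=-\sum_{j\ge2}t_j$. The modulus of the integrand is at most

$$|\zeta(t)|^N\prod_{k=1}^K\Big|\frac{\sin(t_k/2)}{t_k/2}\Big|\ \prod_{j=2}^K\min\Big\{\Lambda,\frac2{|t_j|}\Big\},$$

where $\zeta$ is one subject's characteristic function. The two products integrate to $\tilde O(1)$, so only the set where $1-|\zeta|^2\le\ell^2$ matters.

The function $\zeta$ averages unit complex numbers, with phase $(1-\gamma\varepsilon)t_k$ for a success on $k$ and $-(1+\gamma\varepsilon)t_k$ for a failure. Suppose $x\ge0$; the other case is symmetric. Every success cell then has probability at least $c$. Because the means differ, some failure cell $j$ has probability at least $c\varepsilon$. On the relevant set there is thus a $\theta$ such that, modulo $2\pi$,

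$$(1-\gamma\varepsilon)t_k=\theta+O(\ell)\ \text{ for all }k,\qquad-(1+\gamma\varepsilon)t_j=\theta+O(\ell/\sqrt\varepsilon). \tag{14}$$

Summing the first relation over $k$ lets us take $\theta\in(2\pi/K)\mathbb Z$. If $|t|\le c_0/\varepsilon$ with $c_0$ small, adding the two relations for $j$ forces $2\theta\equiv0$. Outside a central region $|t|\le C\ell$, two possibilities remain.

*First, $|t|\le c_0/\varepsilon$ and $\theta=\pi$.* Then $K$ is even, so $K\ge4$. Each $t_j$ lies within $O(\ell)$ of an odd multiple of $\pi/(1-\gamma\varepsilon)$. This region contributes $O(\ell^{K-1})=\tilde O(\varepsilon^3)$.

*Second, $|t|>c_0/\varepsilon$, or $\theta=0$ and $t$ is not central.* Since $\sum t_k=0$, two coordinates have absolute value at least $c|t|\ge c$. Each of their sine factors is $O(\ell)$, either by its size or by (14). One of these coordinates has an index $j\ge2$. Holding the other integration variables fixed, (14) applied to $t_j-t_1$ confines $t_j$ to a set of measure $O(\ell)$ in each unit interval. Integration in $t_j$ contributes $\tilde O(\varepsilon^2)$, the other large coordinate contributes $\tilde O(\varepsilon)$, and the rest contribute $\tilde O(1)$.

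In the central region, the Taylor expansion holds at the imaginary argument $it/\varepsilon$ with error $\tilde O(\varepsilon^3)$. Substitute it and reverse the Fourier inversion. The Gaussian tails added in doing so are negligible, and the stated formula follows.

If $\gamma$ depends on $Y_1$, apply the bounds outside the central region to each value of $\gamma$, with $N-1$ in place of $N$. In case (b), the characteristic function is negligible unless every $t_k$ is within $O(\ell)$ of $2\pi\mathbb Z$. This is (14) with $\theta=\gamma=0$, so the same bounds apply.

For the tie probabilities, set $\gamma=0$ and invert $\zeta^N$ on the torus. By (14) it has one peak if $K$ is odd and two if $K$ is even. Let $\phi_h$ be the density of $(g_j+Z_1-Z_j)_{j\ge2}$. Uniformly in $y\in\mathbb Z^{K-1}$,

$$\mathbb P\big((S_1-S_j)_{j\ge2}=y\big)=\varepsilon^{K-1}\kappa(y)\phi_h(\varepsilon y)+\tilde O(\varepsilon^K).$$

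Here $\kappa=1$ for odd $K$, and $\kappa=1+(-1)^{N+\sum y_j}$ for even $K$. Sum over the relevant $y$ with $|y|\le\Lambda$. For a two-way tie at least one coordinate is free, so $\kappa$ averages to one. The resulting Riemann sum at $h^*$ converges to

$$\int\phi(z-d)\phi(z)\Phi(z)^{K-2}dz=p(d)/(K-1).$$

A three-way tie involves only $O(\Lambda^{K-3})$ points. □

**Lemma S3** *Consider random assignment, with $(x,h)$ in a compact set on which $|x|<1$, and fix $N$ modulo $K$. Let $\Psi$ be a function of the signs of the differences $S_k-S_l$ and $N_k-N_l$. For every $J$, each of $\mathbb E\Psi$ and $\mathbb E[\bar Y\Psi]$ has an expansion*

$$\textstyle\sum_{i<J}\varepsilon^ia_i(x,h)+O(\varepsilon^J)$$

*with smooth coefficients. The expansion with $J=2$ may be differentiated twice. These statements survive a bounded modification of the integrand on an event of locally uniformly exponentially small probability.*

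*Moreover, conditional on two given treatments sharing the top score, the probabilities of the sign patterns converge to those of the limiting normal law.*

**Proof** Center $s_k$ at $N(1+x)/(2K)$ and $f_k$ at $N(1-x)/(2K)$, and multiply by $\varepsilon$. Stirling's series expands the multinomial probabilities in powers of $\varepsilon$ to any order, with a remainder of the corresponding order in total mass. Each coefficient is a polynomial times a normal density, and is smooth in $(x,h)$. Multiplication by $\bar Y$ preserves this form.

The function $\Psi$ is unchanged when every $s_k$ rises by one and every $f_k$ falls by one. Sum first along these lines. By Poisson summation, each sum equals the corresponding integral up to an error smaller than any power of $\varepsilon$. The lines are indexed by

$$y=(s_1-s_j,\ f_1-f_j)_{j\ge2}\in\mathbb Z^{2K-2},\qquad \textstyle\sum y\equiv-N\pmod K .$$

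This is a fixed lattice coset. What remains is a sum over it of $\varepsilon^{2K-2}\Psi(y)$ times rapidly decreasing smooth functions of $\varepsilon y$.

Partition $\mathbb R^{2K-2}$ into finitely many relatively open rational simplicial cones on which $\Psi$ is constant. The coset points in each cone form a finite disjoint union of sets

$$\{y_0+\textstyle\sum_in_iv_i:\ n_i=0,1,2,\dots\}$$

with linearly independent $v_i$. The Euler–Maclaurin formula in each $n_i$ gives the expansion. On the hyperplane $S_k=S_l$, the leading term is a common constant times the integral of the limiting normal density. This gives the statement about conditional probabilities.

Finally, the expectation of any bounded function of $N$ subjects has third derivatives in $(x,h)$ of size $O(N^3)=O(\varepsilon^{-6})$. Take $J=18$ and estimate the derivatives of the remainder by finite differences with step $\varepsilon^8$. Its first and second derivatives are $O(\varepsilon^2)$. An exponentially unlikely modification changes neither the expansion nor this bound. □
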